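# Control Direction and Stability of Full-Form Model-Free Adaptive Predictive Control with Equal Horizons and a Held Pseudo-Gradient

Claude

*Autonomous unpublished manuscript*

*Abstract*—Model-free adaptive control (MFAC) fixes its control direction by keeping one entry of the pseudo-gradient (PG) estimate at a known sign. We ask whether this still works in full-form model-free adaptive predictive control (MFAPC), whose integral gain depends on the whole PG vector. We assume a constant reference, equal prediction and control horizons, and an estimate held over the horizon. We prove that the integral gain has the correct sign for every stable minimum-phase model, every horizon and every weight λ>0 if and only if the PG vector has at most three entries. This covers the PI and PID forms. The sign is also correct for strictly positive real models of any order. For a stable minimum-phase linear plant with an exact model, we give one sufficient test for stability under all horizons, all weights and all common step factors in (0,1]. Every parallel connection of first-order lags with gains of one sign passes it. Finally, we prove convergence for contractive nonlinear plants with uniformly positive input gain, when the estimates stay in a compact set of models covered by the sign theorems and the step factors are small relative to 1+λ.

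*Index Terms*—full-form dynamic linearization, model-free adaptive predictive control, control direction, positive real systems, relaxation systems

## I. INTRODUCTION

A controller with integral action must know in which direction to move the input. MFAC describes the plant by a full-form dynamic linearization (FFDL) model, whose coefficients form the PG vector [2], [3]. Its integral gain has the sign of the leading input coefficient, and a reset rule protects that sign.

Zhang [1] extended this law to a prediction horizon $N$, derived its PI and PID forms, and reported that prediction widens the usable range of the weight $\lambda$. The integral gain is then the first entry of the solution of a regularized least-squares problem, and its sign is no longer evident. The stability proof in [1] takes it to be positive for large $\lambda$, in inequality (32), but derives only an upper bound. We therefore ask: *for which pseudo orders does prediction keep the control direction, whatever the horizon and weight?* We also ask when every such tuning is stable.

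Later analyses of MFAC and MFAPC examine the closed-loop poles for a chosen tuning [4], [5]. With the PG vector held over the horizon and unit step factors, MFAPC is generalized predictive control (GPC) [6]. The stability results for GPC and related schemes rely on limiting tunings or a large weight [7], [8], on conditions linking the step response to the tuning [9], [10], or on terminal conditions or long horizons [11], [12]. A recent passivity-based design also uses a terminal constraint [13]. Relaxation systems [14] admit explicit $H_\infty$-type optimal controllers [15], but that work does not concern receding horizons. We know of no earlier classification by the sign of the integral gain, and no earlier proof that all horizons and weights stabilize relaxation systems of arbitrary order.

For equal horizons and a held PG vector, the contributions are as follows.

1) The integral gain is an average of the real part of the model's frequency response against a nonnegative kernel. Hence it is positive for strictly positive real models.

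2) Among stable minimum-phase models, the direction is always kept exactly when the pseudo orders satisfy $L_y+L_u\le3$.

3) For exactly modeled stable minimum-phase linear plants, a test without tuning parameters guarantees stability for all horizons, weights and common step factors in $(0,1]$. Relaxation systems of every order pass it.

4) A convergence theorem of the kind stated in [1] holds for contractive nonlinear plants with uniformly positive input gain, under conditions on the estimates and step factors.

Section II gives the models. Section III presents the control law and the results. Section IV gives examples, and Section V concludes. The longer proofs are in the Appendix.

## II. DYNAMIC LINEARIZATION PREDICTIVE MODELS

### A. System Model

Consider the single-input single-output plant

$$y(k+1)=f\big(y(k),\dots,y(k-n_y),u(k),\dots,u(k-n_u)\big).\tag{1}$$

An FFDL model with pseudo orders $L_y\ge0$, $L_u\ge1$ and PG vector $\phi\in\mathbb R^{L_y+L_u}$ is

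$$\Delta y(k+1)=\sum_{i=1}^{L_y}\phi_i\Delta y(k-i+1)+\sum_{i=1}^{L_u}\phi_{L_y+i}\Delta u(k-i+1).\tag{2}$$

Let $z$ denote the unit **delay**, and put

$$A(z)=1-\sum_{i=1}^{L_y}\phi_iz^i,\qquad B(z)=\sum_{i=1}^{L_u}\phi_{L_y+i}z^{i-1},\qquad G(z)=\frac{B(z)}{A(z)}=\sum_{j\ge0}h_jz^j .$$

The step response is $s_j=h_0+\dots+h_{j-1}$, and $h_0=\phi_{L_y+1}$.

*Definition 1:* The model is *stable* if $A$ has no zero in $|z|\le1$, and *minimum phase* if $B$ has none there. It is *strictly positive real* (SPR) if it is stable and $\operatorname{Re}G(z)>0$ for $|z|\le1$.

For a stable minimum-phase model, $G$ has no zero or pole on $[0,1]$. So $h_0$ and the static gain $G(1)$ have the same sign, which is the correct control direction.

### B. Predictive System Model

*Assumption 1:* The reference $y^*$ is constant. The control horizon $N_u$ equals the prediction horizon $N$. The PG estimate is held over the horizon: $\hat\phi(k+i)=\hat\phi(k)$.

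This assumption is in force throughout, except where an example removes it. The simulations in [1] also use $N_u=N$. Holding the estimate replaces the autoregressive forecast used there.

Let $Z$ be the $N\times N$ matrix with $Zx=(0,x_1,\dots,x_{N-1})^T$. Let $g=(1,0,\dots,0)^T$ and $E=(1,\dots,1)^T$. Since $Z^N=0$, every power series can be evaluated at $Z$. Iterating (2) gives

$$Y_N(k+1)=Ey(k)+\Psi_Y\Delta Y(k)+\Psi_U\Delta U(k-1)+S\,\Delta U_N(k).\tag{3}$$

Here $Y_N(k+1)$ lists the next $N$ outputs and $\Delta U_N(k)$ the $N$ planned input increments. The vectors $\Delta Y(k)$ and $\Delta U(k-1)$ list the last $L_y$ output increments and the last $L_u-1$ input increments. The entries of $\Psi_Y,\Psi_U$ are polynomials in $\phi$, and

$$S=G(Z)(I-Z)^{-1}=[\,s,\ Zs,\ \dots,\ Z^{N-1}s\,],\qquad s=(s_1,\dots,s_N)^T=G(Z)E .$$

## III. CONTROL DIRECTION AND STABILITY ANALYSIS

### A. The Control Law and Its Direction

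With $e(k)=y^*-y(k)$ and $\lambda>0$, the law of [1] is

$$\begin{aligned}\Delta u(k)&=P\big[\rho_{L_y+1}Ee(k)-\Psi_Y\Lambda_Y\Delta Y(k)-\Psi_U\Lambda_U\Delta U(k-1)\big],\\ P&=g^T(S^TS+\lambda I)^{-1}S^T .\end{aligned}\tag{4}$$

The diagonal matrices $\Lambda_Y,\Lambda_U$ contain the other step factors, and all step factors $\rho_i$ are positive. The PI and PID forms are $(L_y,L_u)=(1,1)$ and $(2,1)$. We call

$$K_N=K_N(\lambda)=PE$$

the *integral gain*. For MFAC, $K_1=h_0/(\lambda+h_0^2)$.

The *nominal loop* is (4) applied to the linear plant (2), with the same constant $\phi$ in both. Its state $x=(e,\Delta Y,\Delta U)$ satisfies $x(k+1)=Mx(k)$. Put $D(z)=\det(I-zM)$. The loop is exponentially stable exactly when $D$ has no zero in $|z|\le1$.

*Lemma 1:* For any step factors, $D(1)=\rho_{L_y+1}K_NB(1)$. Hence the nominal loop has a real pole greater than 1 if $K_NB(1)<0$. If all step factors equal $\rho$, then

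$$D(z)=(1-z)A(z)\Big(1+\rho\sum_{j\ge1}t_jz^j\Big),\qquad t_j=\sum_{i=1}^NP_is_{i+j}\quad(j\ge0).\tag{5}$$

These statements hold for any row $P$ in (4).

*Proof:* Write the plant as $x(k+1)=M_0x(k)+b_0\Delta u(k)$ and the law as $\Delta u=-c_0^Tx$. Then $\det(I-zM_0)=(1-z)A(z)$, and the rank-one determinant formula gives

$$D(z)=(1-z)A(z)\Big(1+\sum_{j\ge1}c_0^TM_0^{j-1}b_0\,z^j\Big).$$

The vector $M_0^{j-1}b_0$ is the state $j$ steps after a unit input step from rest. Its error is $-s_j$, so the error term contributes $\rho_{L_y+1}K_NzG(z)/(1-z)$ to the sum. The other terms contribute a polynomial divided by $A(z)$. This gives $D(1)$. Since $D(0)=1$, a negative $D(1)$ forces a zero in $(0,1)$. The free response predicted from that state is $Ey^*+(s_{j+1},\dots,s_{j+N})^T$, which gives (5). ∎

The analysis rests on the fact that delaying a target never makes it more costly to track. For a target $x\in\mathbb R^N$, define

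$$\|x\|_N^2=\min_{v\in\mathbb R^N}\big\{|x-Sv|^2+\lambda|v|^2\big\},\tag{6}$$

where $|\cdot|$ is the Euclidean norm. We call the minimizer the *optimal plan* for $x$.

*Lemma 2:* The norm (6) comes from the inner product $\langle x,x'\rangle_N=x^TQx'$, where $Q=(I+SS^T/\lambda)^{-1}$. The optimal plan has residual $x-Sv=Qx$ and entries

$$v_j=\lambda^{-1}\langle Z^{j-1}s,x\rangle_N,\qquad v_1=Px.\tag{7}$$

Moreover $\|Zx\|_N\le\|x\|_N$, and $t_0=\lambda^{-1}\|s\|_N^2\le1$.

*Proof:* The optimality condition $\lambda v=S^T(x-Sv)$ gives the residual, (7) and the value $x^TQx$. Since $S$ commutes with $Z$,

$$\|Zx\|_N^2\le|Z(x-Sv)|^2+\lambda|Zv|^2\le\|x\|_N^2 .$$

For $x=s$, the plan $v=g$ costs $\lambda$. ∎

The contraction property is the displacement structure of $I+SS^T/\lambda$ [16] in variational form. The next lemma is a classical fact about contractions [17], with its usual proof.

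*Lemma 3:* Let $Z$ be a contraction for an inner product on $\mathbb R^N$, and let $x\ne0$. The even function

$$\kappa_x(\omega)=\|x\|^2+2\sum_{j\ge1}\langle x,Z^jx\rangle\cos j\omega$$

is nonnegative and has mean $\|x\|^2$. For $F=\sum F_jz^j$ analytic near $|z|\le1$,

$$\langle x,F(Z)x\rangle:=\sum_jF_j\langle x,Z^jx\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}F(e^{i\omega})\kappa_x(\omega)\,d\omega .\tag{8}$$

In particular, $\langle x,F(Z)x\rangle>0$ if $F$ has real coefficients and positive real part on $|z|\le1$.

*Proof:* Put $w=e^{i\omega}$ and $\xi=(I-wZ)^{-1}x$. In the Hermitian extension of the inner product,

$$\kappa_x(\omega)=\operatorname{Re}\langle(I-wZ)\xi,(I+wZ)\xi\rangle=\|\xi\|^2-\|Z\xi\|^2\ge0 .$$

Termwise integration gives (8). ∎

*Theorem 1:* Under Assumption 1, every stable model satisfies

$$K_N(\lambda)=\frac1{2\pi\lambda}\int_{-\pi}^{\pi}\operatorname{Re}G(e^{i\omega})\,\kappa_E(\omega)\,d\omega,$$

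where $\kappa_E\ge0$ is formed with the norm (6). An SPR model of any order therefore has $K_N(\lambda)>0$ for all $N\ge1$ and $\lambda>0$.

*Proof:* By (7), $\lambda K_N=\langle E,G(Z)E\rangle_N$. Apply Lemmas 2 and 3. ∎

Many stable models of PID form are not SPR, so Theorem 1 does not answer the question. The next theorem does.

*Theorem 2:* Let Assumption 1 hold, and fix $L_y\ge0$ and $L_u\ge1$.

1) If $L_y+L_u\le3$, every stable minimum-phase model satisfies
$$0<\phi_{L_y+1}K_N(\lambda)<1\qquad\text{for all }N\ge1,\ \lambda>0 .$$

2) If $L_y+L_u\ge4$, some stable minimum-phase model with $\phi_{L_y+1}=1$ has $K_2(\lambda)<0$ for all $\lambda>2$. If also $L_y\ge1$, then for each even $N$ some such model has $K_N(\lambda)<0$ for all large $\lambda$. In these cases the nominal loop is unstable for all positive step factors.

*Proof:* See Appendix A.

*Remark 1:* Part 2 shows that inequality (32) of [1] fails in general. A projection estimator started at the true PG vector of a linear plant stays there. So a Lipschitz bound, a known sign and a large $\lambda$ do not suffice for the convergence asserted in [1, Theorem 2], even on stable minimum-phase plants.

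*Remark 2:* As $\lambda\to\infty$, $\kappa_E/N$ tends to Fejér's kernel. For $G=1/(1-2z\cos\theta+z^2)$, which is a limit of stable PID models,

$$\lambda K_N\to\frac1{\sin\theta}\sum_{j=1}^N(N+1-j)\sin j\theta .$$

The nonnegativity of this sum on $(0,\pi)$ is Lukács's inequality; see [18]. Part 1 extends it to finite $\lambda$, where $K_N$ depends nonlinearly on $G$.

### B. Stability Analysis of MFAPC

For a stable minimum-phase model, define

$$T(z,w)=1+\frac{z(1-w)}{G(w)}\cdot\frac{G(w)-G(z)}{w-z},\qquad T_\omega(z)=\tfrac12\big[T(z,e^{i\omega})+T(z,e^{-i\omega})\big].$$

The singularity at $w=z$ is removable. These functions do not involve $N$, $\lambda$ or the step factors.

*Theorem 3:* Let Assumption 1 hold, and let the model be stable and minimum phase. Suppose that

$$\operatorname{Re}T_\omega(z)>0\qquad\text{for all }|z|\le1\text{ and all real }\omega .\tag{9}$$

Then the nominal loop is exponentially stable for every $N\ge1$, every $\lambda>0$ and every common step factor $\rho\in(0,1]$.

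*Corollary 1:* Condition (9) holds for every stable model whose transfer function is

1) $G(z)=c/(1-az)$ with $c\ne0$ and $|a|<1$, or

2) a relaxation system, $G(z)=\pm\sum_{i=1}^nc_i/(1-a_iz)$ with $c_i>0$, $0\le a_i<1$ and $n$ arbitrary.

It also holds on a neighborhood of each such PG vector.

*Proof of Theorem 3 and Corollary 1:* See Appendix B.

*Remark 3 (time delay):* Let $B=z^\tau B_0$ with $B_0(0)\ne0$ and $N>\tau$. The first $\tau$ rows and last $\tau$ columns of $S$ vanish. The remaining block is the matrix $S$ of $B_0/A$ for horizon $N-\tau$. Thus $P$ is the corresponding row preceded by $\tau$ zeros, and $K_N$, $t_j$ and (5) are those of the delay-free problem. So Theorem 1, part 1 of Theorem 2, Theorem 3 and Corollary 1 extend to any modeled delay $\tau<N$. Their hypotheses are then imposed on $B_0/A$, with $L_u-\tau$ in place of $L_u$ and $B_0(0)$ in place of $\phi_{L_y+1}$.

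We now return to the nonlinear plant, with estimates that change at every step.

*Assumption 2:* The function $f$ is continuously differentiable. There are constants $0<a<1$ and $b,c>0$ such that its derivatives in the output and input arguments satisfy, everywhere,

$$\sum_i|f_{y_i}|\le a,\qquad\sum_i|f_{u_i}|\le b,\qquad\sum_if_{u_i}\ge c .$$

*Assumption 3:* The estimates $\hat\phi(k)$ stay in a compact set $\Omega$. Either every model in $\Omega$ is SPR, or $L_y+L_u\le3$ and every model in $\Omega$ is stable and minimum phase with $\phi_{L_y+1}>0$.

Assumption 3 can be enforced by resetting the estimate whenever it leaves $\Omega$. The estimate need not be accurate, and the pseudo orders need not match the plant.

*Theorem 4:* Let Assumptions 1–3 hold, and fix $N$. There is $\varepsilon_0>0$, depending only on $a,b,c,\Omega,N$ and the orders, with the following property. If $\lambda>0$ and $0<\rho_i\le\varepsilon_0(1+\lambda)$ for all $i$, then in the loop (1), (4), from every initial condition, $e(k)\to0$ and $u(k)$ converges, both geometrically.

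*Proof:* See Appendix C. Given the sign from Theorems 1 and 2, the argument is that of low-gain integral control [19].

For step factors in $(0,1]$, the condition holds whenever $\lambda\ge1/\varepsilon_0$. This is the form of conclusion sought in [1].

## IV. EXAMPLES

The examples are direct calculations.

*Example 1 (the plant simulated in [1]):* That plant is the static map $u\mapsto u^3-3u^2+3u$ followed by the linear block

$$G(z)=\frac{0.6-0.05z}{1-0.6z+0.1z^2}.$$

The block has complex poles, so it is not a relaxation system. With $\chi=\cos\omega$,

$$A(z)T_\omega(z)=1+(\eta-0.6)z+0.1\chi z^2,\qquad\eta=\frac{(1-\chi)(337-144\chi)}{725-120\chi}\in[0,1.2].$$

For $|z|\le1$, both $AT_\omega$ and $A$ lie within $0.7$ of $1$. Their arguments therefore lie in $(-\pi/4,\pi/4)$, and (9) holds. The linear block, with its exact model, is stabilized for all $N$, $\lambda$ and common $\rho\in(0,1]$.

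*Example 2 (prediction can narrow the range of $\lambda$):* Let $\rho=1$, $r=0.99$ and

$$G(z)=\frac34\cdot\frac{1+rz}{1-rz}+\frac14\cdot\frac{1-rz}{1+rz}.$$

This model is SPR. For $N=1$, (5) gives $D/A=[\lambda(1-z)+G]/(1+\lambda)$, so MFAC is stable for every $\lambda$. For $N=2$ and $\lambda=2$, the value $D(-1)$ is a positive multiple of $19.96-0.98\,G(-1)$. Since $G(-1)>49$, the loop has a pole below $-1$. Thus SPR guarantees the direction but cannot replace (9).

*Example 3 (Theorem 1 can fail when $N_u<N$):* Take the SPR model $G=(1-0.95z^2)/(1+0.95z^2)$ with $N=4$, $N_u=2$ and $\lambda=1$. Then $s=(1,1,-0.9,-0.9)^T$, and only the first two columns of $S$ are kept. The integral gain is the first entry of

$$\begin{bmatrix}4.62&0.91\\0.91&3.81\end{bmatrix}^{-1}\begin{bmatrix}0.2\\1.1\end{bmatrix},$$

which is negative because $3.81\cdot0.2<0.91\cdot1.1$. By Lemma 1 the loop is unstable.

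*Example 4 (Theorem 2 can fail for varying forecasts):* Take the PI form with $N=N_u=4$ and input coefficient $1$. Let the forecasts of $\phi_1$ for the next three steps be $-0.9,\ 0.9,\ 0.9$. Each is a stable minimum-phase model. The predicted step response is $(1,\ 0.1,\ -0.71,\ -1.439)$, so $\lambda K_4\to-1.049$ as $\lambda\to\infty$.

## V. CONCLUSION

With equal horizons and a held PG estimate, FFDL-MFAPC keeps the control direction on all stable minimum-phase models, for all horizons and weights, exactly when $L_y+L_u\le3$. It also keeps the direction on SPR models of every order. The same nonnegative kernel gives a sufficient test for nominal stability under all horizons, weights and common step factors in $(0,1]$, and all relaxation systems pass it. We have not determined whether part 1 of Theorem 2, or the stability of relaxation systems, extends to all control horizons $N_u<N$.

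## APPENDIX

### A. Proof of Theorem 2

Replacing $(G,\lambda)$ by $(G/h_0,\lambda/h_0^2)$ multiplies $K_N$ by $h_0$. We may therefore take $h_0=1$. Direct calculation gives

$$K_1=\frac1{1+\lambda},\qquad K_2=\frac{1+\lambda(2+h_1)}{(1+\lambda)^2+\lambda(1+h_1)^2}.\tag{10}$$

**Part 1.** Vectors inside $\langle\cdot,\cdot\rangle_n$ have length $n$. Put $V_n=\|E\|_n^2$ and $s^+=(s_2,\dots,s_{n+1})^T$.

In the problem with horizon $n+1$ and target $E$, fix the first move at $v_1$. The best remaining moves are the optimal plan for $E-v_1s^+$ with horizon $n$. The total cost is

$$\lambda v_1^2+(1-v_1)^2+\|E-v_1s^+\|_n^2 .$$

Minimizing over $v_1$, with $R_n=1+\lambda+\|s^+\|_n^2$, gives

$$K_{n+1}=\frac{1+\langle E,s^+\rangle_n}{R_n},\qquad V_{n+1}=1+V_n-R_nK_{n+1}^2 .\tag{11}$$

Dropping the last stage of a plan shows that $V_n\le V_{n+1}$. Since $R_n>1$, (10) and (11) give

$$|K_N|<1\qquad\text{for all }N.\tag{12}$$

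It remains to show that $K_N>0$. We use the following elementary fact.

(F) If $(\beta_0+\beta_1z)/(1-az)$ has real coefficients, $|a|<1$, and positive values at $z=\pm1$, then its real part is positive on $|z|\le1$.

Indeed, the image of the closed disc is a point or the disc whose diameter joins those two values.

Since $\deg A+\deg B\le2$, three cases cover all models.

*Case 1: $\deg A\le1$ and $\deg B\le1$.* Both polynomials are positive at $\pm1$. By (F) the model is SPR, and Theorem 1 applies.

*Case 2: $A=1$ and $B=1+h_1z+h_2z^2$.* Here $G(1)>0$, $|h_2|<1$ and $s^+=G(1)E-h_2g$. By Lemma 2, $\langle E,g\rangle_n$ is the first residual of the optimal plan for $E$, which is $1-K_n$. Thus

$$R_nK_{n+1}=1+G(1)V_n-h_2(1-K_n).$$

This is positive when $0<K_n<1$. Induction and (12) finish this case.

*Case 3: $B=1$ and $A=1+\alpha z+dz^2=(1-r_1z)(1-r_2z)$, with $|r_i|<1$.*

If $d\le0$, the $r_i$ are real and we may take $r_2\le0\le r_1$. For $|z|\le1$ and $\operatorname{Im}z\ge0$, the two factors have arguments in $(-\pi/2,0]$ and $[0,\pi/2)$. So $\operatorname{Re}A>0$, and the model is SPR.

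Now let $d>0$. The function

$$F(z)=\frac{1-dz^2}{A(z)}=\frac12\sum_{i=1}^2\frac{1+r_iz}{1-r_iz}$$

has real coefficients and positive real part on $|z|\le1$. In every dimension,

$$F(Z)E=s-dZ^2s,\qquad E=s+\alpha Zs+dZ^2s,\qquad s^+=E-\alpha s-dZs.\tag{13}$$

We prove by induction on $N$ that $K_N(\lambda)>0$ for all $\lambda>0$. For $N=1,2$ this follows from (10), since $|h_1|=|\alpha|<2$.

Let $N\ge3$. The function $K_N(\lambda)$ is continuous and tends to $g^TS^{-1}E=1$ as $\lambda\to0$. It is therefore enough to exclude a zero. Suppose that $K_N(\lambda)=0$, and let $v$ be the optimal plan for $E$. Then $v_1=0$, and $(v_2,\dots,v_N)$ is the optimal plan for $E$ with horizon $N-1$. Hence

$$v_2=K_{N-1}\in(0,1),\qquad V_N=1+V_{N-1}\ge1 .$$

*Step 1: $v_3<0$.* Lemma 3, (7) and (13) give

$$0<\langle E,F(Z)E\rangle_N=\lambda(v_1-dv_3)=-\lambda dv_3 .$$

Taking the inner product of the second identity in (13) with $E$ then gives

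$$V_N=\lambda(\alpha v_2+dv_3)<\lambda\alpha v_2 .\tag{14}$$

*Step 2: $\alpha>d$.* For $x\in\mathbb R^{N+1}$, write $x^+=(x_2,\dots,x_{N+1})^T$, and define an inner product by $[x,x]=x_1^2+\|x^+\|_N^2$. Then

$$[Zx,Zx]=\|(x_1,\dots,x_N)^T\|_N^2\le\|x\|_{N+1}^2\le[x,x].$$

The first inequality drops the last stage of a plan. The second restricts the first move to be zero. So Lemma 3 applies to this inner product, and by (7) and (13),

$$0<[E,F(Z)E]=1+\langle E,s^+-dZs\rangle_N=1+V_N-2\lambda dv_2 .$$

Since $V_N\ge1$, we get $\lambda dv_2<V_N$. With (14) and $v_2>0$, this gives $\alpha>d$.

*Step 3: $v_3>0$.* The moves $(v_3,\dots,v_N)$ are the optimal plan for $E-v_2s^+$ with horizon $N-2$. By (7) and (13),

$$v_3=(1-v_2)K_{N-2}+\frac{v_2}{\lambda}\Big(\alpha\|s\|_{N-2}^2+d\langle s,Zs\rangle_{N-2}\Big).$$

The first term is positive by induction. By Cauchy–Schwarz and Lemma 2, the bracket is at least $(\alpha-d)\|s\|_{N-2}^2>0$. This contradicts Step 1 and proves part 1.

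**Part 2.** Put $m=\min(L_y,3)$, so that $3-m\le L_u-1$. For $0<r<1$, take

$$A=(1+rz)^m,\qquad B=(1-rz)^{3-m},$$

and set the unused PG entries to zero. This model is stable and minimum phase, with $h_0=1$ and $h_1=-3r$. For $r=5/6$, the numerator of $K_2$ in (10) is $1-\lambda/2$, which is negative for $\lambda>2$.

For general $N$, the limit of $\lambda K_N$ as $\lambda\to\infty$ is $s^TE$. This is the coefficient of $z^{N-1}$ in $G(z)/(1-z)^2$. At $r=1$ that function equals $(1-z)/(1-z^2)^m$, whose odd coefficients are negative when $m\ge1$. For each even $N$, the coefficient remains negative for $r<1$ close to $1$. Since $B(1)>0$, Lemma 1 gives the instability. ∎

### B. Proof of Theorem 3 and Corollary 1

Rewrite (5) as

$$\frac{D(z)}{A(z)}=(1-\rho t_0)(1-z)+\rho\Big[t_0+\sum_{j\ge1}(t_j-t_{j-1})z^j\Big].$$

Here $t_j-t_{j-1}=P(h_j,\dots,h_{j+N-1})^T$. The $h_j$ decay geometrically, so the identity holds for $|z|\le1$. Also,

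$$\sum_{j\ge1}\sum_{i\ge0}h_{i+j}z^jw^i=z\,\frac{G(w)-G(z)}{w-z}=:F_z(w).$$

The bracket therefore equals $Ps+PF_z(Z)g$. Since $g=(I-Z)G(Z)^{-1}s$, it equals

$$P\,T(z,Z)s=\lambda^{-1}\langle s,T(z,Z)s\rangle_N .$$

The model is stable and minimum phase, so $T(z,\cdot)$ is analytic near the closed disc. Lemma 3 and the evenness of $\kappa_s$ give

$$\frac{D(z)}{A(z)}=(1-\rho t_0)(1-z)+\frac{\rho}{2\pi\lambda}\int_{-\pi}^{\pi}T_\omega(z)\kappa_s(\omega)\,d\omega .$$

For $|z|\le1$, the first term has nonnegative real part because $\rho t_0\le1$. The second has positive real part by (9). So $D(z)\ne0$, which proves Theorem 3.

For part 1 of the corollary, $T_\omega(z)=(1-az\cos\omega)/(1-az)$, and (F) applies.

For part 2, take the plus sign, since $T$ is unchanged when $G$ is negated. The model is SPR and hence minimum phase. Expanding the divided difference termwise gives

$$T(z,w)=\sum_i\frac{c_i(1-a_izw)}{(1-a_iz)(1-a_iw)G(w)} .$$

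So $T_\omega$ is a sum of functions of the form in (F). With $w=e^{i\omega}$, the values of the $i$th one at $z=1$ and $z=-1$ are

$$\frac{c_i}{1-a_i}\operatorname{Re}\frac1{G(w)},\qquad\frac{c_i}{1+a_i}\operatorname{Re}\Big[\frac{1+a_iw}{1-a_iw}\cdot\frac1{G(w)}\Big].$$

By symmetry we may assume $\operatorname{Im}w\ge0$. Both $G(w)$ and $(1+a_iw)/(1-a_iw)$ then have arguments in $[0,\pi/2)$. Hence both values are positive, and (F) gives (9).

Finally, stability and minimum phase are open conditions on $\phi$, and (9) is a strict inequality on a compact set. It therefore persists near each of these models. ∎

### C. Proof of Theorem 4

Constants $C_j$ depend only on $a,b,c,\Omega,N$ and the orders. Put $\varepsilon=\max_i\rho_i/(1+\lambda)$.

On $\Omega$, the matrices $S,S^{-1},\Psi_Y,\Psi_U$ are bounded, so $|P|\le C_1/(1+\lambda)$. Let $\gamma_k$ be $\rho_{L_y+1}K_N$ evaluated at $\hat\phi(k)$. By Theorems 1 and 2, continuity and compactness, there is $\gamma_*$, which may depend on the tuning, with

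$$0<\gamma_*\le\gamma_k\le C_2\varepsilon .$$

By Assumption 2, each constant input $u$ has a unique equilibrium output $\bar y(u)$. Implicit differentiation gives $\bar y'\in[m_-,m_+]$, where $m_-=c/2$ and $m_+=b/(1-a)$.

Let $n=\max(n_y,n_u,L_y,L_u)$. Choose $q\in(0,1)$ and $C_0>b$ with $a+b/C_0\le q^{n+1}$. For $k>n$, define

$$\delta_k=\max\Big\{\max_{0\le i\le n}q^i|\Delta y(k-i)|,\ C_0\max_{1\le i\le n}q^i|\Delta u(k-i)|\Big\},\qquad\bar e_k=y^*-\bar y(u(k-1)).$$

The mean value theorem gives $|\Delta y(k+1)|\le(a+b/C_0)q^{-n}\delta_k+b|\Delta u(k)|$. Hence

$$\delta_{k+1}\le q\delta_k+C_0|\Delta u(k)| .\tag{15}$$

In (1) for $y(k)$, each output argument is within $C_3\delta_k$ of $y(k)$, and each input argument is within $C_3\delta_k$ of $u(k-1)$. Comparison with the equilibrium equation gives

$$|e(k)-\bar e_k|\le a|e(k)-\bar e_k|+(a+b)C_3\delta_k .$$

So (4) takes the form $\Delta u(k)=\gamma_k\bar e_k+\eta_k$, with $|\eta_k|\le C_4\varepsilon\delta_k$.

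Also $\bar e_{k+1}=\bar e_k-m_k\Delta u(k)$ for some $m_k\in[m_-,m_+]$. If $m_+C_2\varepsilon\le1$, then

$$|\bar e_{k+1}|\le(1-m_-\gamma_k)|\bar e_k|+m_+C_4\varepsilon\delta_k .\tag{16}$$

Put $\nu=m_-/(2C_0)$ and $W_k=|\bar e_k|+\nu\delta_k$. From (15) and (16),

$$W_{k+1}\le\Big(1-\frac{m_-\gamma_k}2\Big)|\bar e_k|+\Big[\nu q+\Big(m_++\frac{m_-}2\Big)C_4\varepsilon\Big]\delta_k .$$

Choose $\varepsilon_0$ so that $m_+C_2\varepsilon_0\le1$ and the square bracket is at most $\nu(1+q)/2$ for $\varepsilon\le\varepsilon_0$. Then

$$W_{k+1}\le\max\Big\{1-\frac{m_-\gamma_*}2,\ \frac{1+q}2\Big\}W_k .$$

Thus $\bar e_k$, $\delta_k$, $e(k)$ and $\Delta u(k)$ tend to zero geometrically, and $u(k)$ converges geometrically. ∎
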